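\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\title{The Price of a Single Tuning Parameter in Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haris, Simon and Shojaie fit sparse additive models with the smoothness parameter set to the square of the sparsity parameter. We determine the worst-case in-sample risk of this estimator under oracle tuning, up to constants, for Gaussian noise and Sobolev, H\"older or total variation penalties of order $m$. The answer is an explicit function of the sample size $n$, the dimension $p\ge3$, the sparsity $s\ge2$ and the inverse squared compatibility constant $\kappa$. It holds when $n$ and $\kappa$ exceed constants, $\log(p/s)\le n^{1/(2m+1)}$, and the rate is at most $1/\log n$. In this range the known fast and slow rates are sharp when $p/s$ is large, but untying the parameters improves both. For $\kappa\le\min(p/s,\sqrt n)$ the factor $\kappa$ in the fast rate becomes $\kappa^{(2m-1)/(2m+1)}$, up to a logarithmic term, and for $p\ge4$ no convex penalty that is a sum over components does better. We also prove a sharp trade-off between well and badly conditioned designs for all increasing links between the two parameters. Finally, we give one fixed distribution with two covariates and a linear regression function on which the best tied fit converges at the three-dimensional rate $n^{-2m/(2m+3)}$, up to logarithms.
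\end{abstract}

\section{Introduction}

We study the prediction of a response from $p$ covariates when at most $s$ of them matter and their effects add up. The data are design points $x_i\in[0,1]^p$ and responses
\[
y_i=f^0(x_i)+\e_i,\qquad f^0(x_i)=\beta^0+\sum_{j=1}^pf_j^0(x_{ij}),\qquad i=1,\dots,n,
\]
with independent standard normal errors. A standard estimator \citep{meier,ky,rwy} is
\begin{equation}\label{eq:est}
\wh f_{\lambda,\mu}\gets\underset{f=\beta+\sum_jf_j}{\operatorname{argmin}}\ \frac12\|y-f\|_n^2+\lambda\sum_{j=1}^p\|f_j\|_n+\mu\sum_{j=1}^pP(f_j).
\end{equation}
Here $\|\cdot\|_n$ is the empirical $L^2$ norm and $P$ is a semi-norm measuring smoothness of order $m$. We write $\xi=n^{-2m/(2m+1)}$ for the univariate minimax rate.

The generalized sparse additive model (GSAM) of \citet{hss} ties the parameters by $\mu=\lambda^2$, which leaves only $\lambda$ to be cross-validated. For $\log p\le n\xi$, their theorems give a \emph{fast rate} $s\kappa\xi$, where $\kappa=\phi^{-2}$ and $\phi$ is the compatibility constant of the design. They also give a \emph{slow rate} $s\xi^{1/2}$ on every design. When $\kappa$ is bounded the fast rate is minimax, and this is the justification for the tie. It leaves open whether the dependence on $\kappa$ and the slow rate can be improved, whether by a better choice of $\lambda$, a different link, or a different penalty.

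We answer these questions. Put
\[
N=p/s,\qquad \theta=\frac{2m-1}{2m+1},\qquad K=\min(\kappa,N,\sqrt n).
\]
The first three statements below assume that $n$ and $\kappa$ exceed constants, that $p\ge3$ and $s\ge2$, and that the rates involved are at most $1/\log n$.
\begin{enumerate}
\item If $\log N\le n\xi$, the worst-case risk of the best tied fit has order
\begin{equation}\label{eq:Psi}
s\Psi,\qquad \Psi=\min\Big\{\kappa\xi,\ \ \xi^{1/2},\ \ \kappa^{1-\theta}N^\theta\xi,\ \ (N^\theta\xi)^{\frac{2m+1}{2m+3}}\Big\}.
\end{equation}
The first two terms are the known rates. One of them is the minimum exactly when $N\ge\min(\kappa,\xi^{-1/2})$.
\item With two free parameters the order is $s\xi K^\theta$, up to an additive term $sK\log(N/K)/n$. For $p\ge4$, the lower bound $s\xi K^\theta$ holds for every convex penalty that is a sum over components.
\item Let $\kappa\le\min(N,\xi^{-1/2})$. Any increasing link that attains $s\xi$ on well-conditioned designs has worst-case risk at least of order $s\kappa\xi$ at $\kappa$. So the square is rate optimal among such links, and all of them lose a factor $\kappa^{2/(2m+1)}$ relative to $s\xi\kappa^\theta$.
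\item The loss occurs for a fixed distribution. We give one with $p=2$ and $f^0(x)=x_1-x_2$ on which the best tied fit has risk $n^{-2m/(2m+3)}$, up to logarithms. For $m\ge2$ an untied fit has risk $O(1/n)$ on the same data.
\end{enumerate}
All lower bounds allow the tuning parameters to be chosen with knowledge of both $y$ and $f^0$, so they apply to cross-validation.

Section~\ref{sec:frame} defines the risks and discusses earlier work. Section~\ref{sec:theory} states the results and some special cases, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:upper}--\ref{app:fixed}. Appendix~\ref{app:tools} lists the published results they use.

\section{Framework for Comparing Tuning Rules}\label{sec:frame}

\subsection{Penalties, Designs and Risks}

Fix an integer $m\ge1$. Let $P(h)$ be the total variation $TV(h^{(m-1)})$, the Sobolev semi-norm $\|h^{(m)}\|_{L^2[0,1]}$, or the H\"older semi-norm $\|h^{(m)}\|_\infty$. In each case $TV(h^{(m-1)})\le P(h)$, and $P(h)\le\|h^{(m)}\|_\infty$ for smooth $h$.

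Components range over $\mathcal F=\{h:P(h)<\infty\}$ and are \emph{centered}, meaning $\sum_if_j(x_{ij})=0$. We identify a function with its vector of values on the design, and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$. The fitted values in \eqref{eq:est} are unique. The constants $c,C>0$, and those implied by $\precsim$, $\succsim$ and $\asymp$, depend only on $m$.

\begin{definition}[Instances]
For $\kappa\in[1,\infty]$, the class $\mathcal I(\kappa)$ consists of all designs and functions $f^0=\beta^0+\sum_{j\in S}f_j^0$ such that $|S|\le s$, $\|f_j^0\|_n\le1$, $P(f_j^0)\le1$, and
\begin{equation}\label{eq:compat}
\sum_{j\in S}\|h_j\|_n\le\sqrt{\kappa|S|}\,\Big\|\sum_{j=1}^ph_j\Big\|_n
\quad\text{for all centered $h_j$ with}\quad
\sum_{j\notin S}\|h_j\|_n<3\sum_{j\in S}\|h_j\|_n .
\end{equation}
For $\kappa=\infty$, condition \eqref{eq:compat} is dropped.
\end{definition}

The compatibility condition of \citet{hss}, with the empirical norm and $\phi^{-2}=\kappa$, implies \eqref{eq:compat}. The designs in our worst-case lower bounds satisfy
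\begin{equation}\label{eq:strong}
\sum_j\|h_j\|_n^2\le\frac\kappa2\Big\|\sum_jh_j\Big\|_n^2\qquad\text{for all centered }h_1,\dots,h_p,
\end{equation}
which implies their condition by the Cauchy--Schwarz inequality. Our theorems therefore hold under either definition.

\begin{definition}[Oracle Risk]
For a nonempty set $\cC\subset[0,\infty)^2$, let
\[
R_{\cC}(\kappa)=\sup_{\mathcal I(\kappa)}\ \E\inf_{(\lambda,\mu)\in\cC}\|\wh f_{\lambda,\mu}-f^0\|_n^2 .
\]
We write $R_{\rm tied}$ when $\cC=\{(\lambda,\lambda^2):\lambda\ge0\}$ and $R_{\rm free}$ when $\cC=[0,\infty)^2$. We call $\cC$ \emph{increasing} if it contains no two pairs with $\lambda<\lambda'$ and $\mu>\mu'$.
\end{definition}

\subsection{Relationship to Existing Results}

The closest upper bounds are those of \citet{tz}, who analyze \eqref{eq:est} with free parameters. They obtain the slow rate $\sqrt{\log p/n}$ with $\mu=\lambda$. Optimizing their Theorem~1 also gives the power $\kappa^\theta$, with a $\log p$ remainder, so we do not claim that part of our upper bound as new. Their bounds require a penalty that dominates the noise. The terms involving $N^\theta$ come from smaller penalties, and we prove them for arbitrary designs. \citet{st} treat the case $\lambda=0$ under assumptions on the distribution of the covariates.

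The minimax lower bound of \citet{rwy} has order $s\xi+s\log(p/s)/n$ and does not grow with $\kappa$. \citet{yz} argue heuristically that a sum of kernel norms alone is suboptimal. We know of no earlier lower bound for \eqref{eq:est} that describes the joint effect of smoothness and compatibility, or the cost of linking its parameters.

For linear models, \citet{dhl} give a design on which the lasso has the slow rate for every tuning parameter. \citet{zwj} prove a lower bound of order $\min(1,s\kappa/n,s/\sqrt n)$ for coordinate-separable penalties, when $p=n$ and the $\ell_1$ radius is $s$. We borrow their idea of placing the signal on the most heavily penalized of many nearly collinear pairs. Our bound $s\xi K^\theta$ agrees with theirs at $K=\sqrt n$, and otherwise exceeds $sK/n$ by the factor $(n/K^2)^{1/(2m+1)}$. The additional difficulty is that our penalties are arbitrary convex functions on blocks of growing dimension. Our division of the lower bounds into a noise part and a bias part follows \citet{bellec}, and the second inequality in \eqref{eq:kkt2} below is his noise barrier.

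\section{Theoretical Results}\label{sec:theory}

\subsection{Sufficient and Necessary Conditions on the Parameters}

The analysis of \eqref{eq:est} rests on two propositions. In both, $d$ is the effective number of parameters per covariate.

\begin{proposition}[Sufficient Conditions]\label{prop:up}
There is $A=A(m)\ge1$ with the following property. Let $d\ge1$ be real, $\lambda\ge0$ and $\mu\ge Ad^{1/2-m}/\sqrt n$. On every instance in $\mathcal I(\kappa)$,
\[
\E\|\wh f_{\lambda,\mu}-f^0\|_n^2\precsim s\min(\kappa\lambda^2,\lambda)+s\mu+pd/n .
\]
If also $\lambda\ge A\sqrt{d/n}$, then $pd/n$ may be replaced by $(1+pe^{-d})/n$.
\end{proposition}

\begin{proposition}[Necessary Conditions]\label{prop:low}
There is $H=H(m)\ge6$ with the following property. Let $n\ge H$, $p\ge3$, $2\le s\le p$, $H\le\kappa<\infty$ and $1\le\nu\le N$. Suppose that $r>0$ and $d=rn/\nu$ satisfy
\begin{equation}\label{eq:range}
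d\ge2,\qquad \xi\max\Big(\kappa^{-\frac1{2m+1}},\frac1{\log n}\Big)\le r\le\frac1H\min\Big(\frac1\kappa,\frac1{s\log n}\Big).
\end{equation}
If $R_{\cC}(\kappa)\le sr/H$, then some $(\lambda,\mu)\in\cC$ satisfies both of the following:
\begin{align}
\lambda^2\le Hr/\kappa\quad&\text{and}\quad\mu\le Hr;\label{eq:bias}\\
\lambda^2\ge d/(Hn)\quad&\text{or}\quad\mu\ge d^{1/2-m}/(H\sqrt n).\label{eq:noise}
\end{align}
\end{proposition}

By \eqref{eq:noise}, at least one of the penalties must be large enough to control the noise. By \eqref{eq:bias}, poor conditioning forces $\lambda$ down but does not force $\mu$ down. The right response to poor conditioning is thus to lower $\lambda$ and raise $\mu$, which an increasing link cannot do.

\subsection{Main Results}

In Theorems~\ref{thm:tied}--\ref{thm:link} we assume
\[
n\ge n_0,\qquad p\ge3,\qquad 2\le s\le p,\qquad \kappa_0\le\kappa\le\infty,
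\]
where $n_0$ and $\kappa_0$ are sufficiently large constants that depend only on $m$.

\begin{theorem}[Tied Parameters]\label{thm:tied}
Let $\Psi$ be as in \eqref{eq:Psi}. If $s\Psi\le1/\log n$, then $R_{\rm tied}(\kappa)\succsim s\Psi$. If $\log N\le n^{1/(2m+1)}$, then $R_{\rm tied}(\kappa)\precsim s\Psi$.
\end{theorem}

\begin{theorem}[Free Parameters]\label{thm:free}
If $s\xi K^\theta\le1/\log n$, then
\[
s\xi K^\theta\precsim R_{\rm free}(\kappa)\precsim s\xi K^\theta+\frac{sK\log(N/K)}n .
\]
\end{theorem}

The two sides match when $\log(N/K)\le(n/K^2)^{1/(2m+1)}$. In both theorems the upper bound is attained by parameters that depend only on $(n,p,s,\kappa,m)$.

We next replace the penalty in \eqref{eq:est} by a general one. For convex functions $\Omega_j:\mathcal F\to[0,\infty]$ with $\Omega_j(0)=0$, let
\[
\wh f^{\,\Omega}_t\gets\underset{f=\beta+\sum_jf_j}{\operatorname{argmin}}\ \frac12\|y-f\|_n^2+t\sum_{j=1}^p\Omega_j(f_j),\qquad t>0,
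\]
and assume that the minimum is attained. The $\Omega_j$ may differ from each other and may depend on the whole design. This class covers truncated basis expansions, squared semi-norms, both penalties of \citet{meier}, and the multi-resolution group lasso penalty of \citet{yao}.

\begin{theorem}[Separable Convex Penalties]\label{thm:convex}
Let $p\ge4$ and $s\xi K^\theta\le1/\log n$. There is a design such that, for all $\Omega_1,\dots,\Omega_p$ as above, some $f^0$ gives an instance in $\mathcal I(\kappa)$ with
\[
\E\inf_{t>0}\|\wh f^{\,\Omega}_t-f^0\|_n^2\succsim s\xi K^\theta .
\]
\end{theorem}

Thus the two penalties of GSAM are as good in the worst case as any separable convex penalty, up to the logarithmic term. The remaining loss in Theorem~\ref{thm:tied} is due to the link. The next result shows what other increasing links can achieve.

\begin{theorem}[Increasing Links]\label{thm:link}
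Let $\kappa\le\min(N,\xi^{-1/2})$ and $s\kappa\xi\le1/\log n$. Every increasing set $\cC$, which may depend on $(n,p,s,\kappa)$, satisfies
\begin{equation}\label{eq:trade}
R_{\cC}(\kappa_0)^{1-\theta}\,R_{\cC}(\kappa)^{\theta}\succsim s\xi\kappa^\theta .
\end{equation}
The reverse inequality holds for the link $\mu=T\lambda^2$ whenever $1\le T\le\kappa$ and $\log N\le(n/T^2)^{1/(2m+1)}$.
\end{theorem}

In particular, $R_{\cC}(\kappa_0)\precsim s\xi$ forces $R_{\cC}(\kappa)\succsim s\kappa\xi$. Moreover, every increasing link misses one of the targets $s\xi$ and $s\xi\kappa^\theta$ by a factor at least of order $\kappa^{\theta(1-\theta)}$.

A decreasing link avoids this loss. Consider the curve $\lambda=A\sqrt{d/n}$, $\mu=Ad^{1/2-m}/\sqrt n$, along which $\mu\lambda^{2m-1}$ is constant. By Proposition~\ref{prop:up}, its point $d=(n/\kappa^2)^{1/(2m+1)}$ attains $s\xi\kappa^\theta$ whenever $d\ge\max(1,\log N)$.

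\subsection{Special Cases and a Fixed Distribution}

Table~\ref{tab} gives the rates for $m=2$.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
Dimension&Conditioning&Bound of \citet{hss}&$R_{\rm tied}$&$R_{\rm free}$\\ \hline
fixed $p\ge3$&$\kappa\le n^{4/7}$&$\min(\kappa n^{-4/5},n^{-2/5})$&$\kappa^{2/5}n^{-4/5}$&$n^{-4/5}$\\
fixed $p\ge3$&$\kappa=\infty$&$n^{-2/5}$&$n^{-4/7}$&$n^{-4/5}$\\
$p\asymp\sqrt n$&$\kappa\le n^{2/5}$&$\kappa n^{-4/5}$&$\kappa n^{-4/5}$&$\kappa^{3/5}n^{-4/5}$\\
$p\asymp\sqrt n$&$\kappa=\infty$&$n^{-2/5}$&$n^{-2/5}$&$n^{-1/2}$\\ \hline
\end{tabular}
\caption{Rates for $m=2$, fixed $s\ge2$ and $\kappa\ge\kappa_0$. The last two columns are exact orders.}\label{tab}
\end{table}

For fixed $p\ge3$ and $\kappa=\infty$, the tied rate is $n^{-2m/(2m+3)}$. This is the minimax rate for a smooth function of three variables with no additive structure. The designs that produce it change with $n$, but that is not essential.

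Let $a_i=1/(i+2)$ and define a law for $(X_1,X_2)$ as follows. With probability $1/2$, $X_1=X_2$ is uniform on $[1/2,1]$. For each $b\ge1$, with probability $1/\{2b(b+1)\}$, $X_1$ is uniform on $\{a_{2b-1},a_{2b}\}$. In that case $X_2$ is the other point of this set with probability $2^{-b}$, and equals $X_1$ otherwise.

\begin{theorem}[A Fixed Distribution]\label{thm:fixed}
Let $p=2$ and $f^0(x)=x_1-x_2$. Draw the design points independently from the law above, and independently of the errors. For all large $n$,
\[
n^{-\frac{2m}{2m+3}}(\log n)^{-6}\precsim\E\inf_{\lambda\ge0}\|\wh f_{\lambda,\lambda^2}-f^0\|_n^2\precsim n^{-\frac{2m}{2m+3}} .
\]
For a suitable deterministic $\mu$, the risk of $\wh f_{0,\mu}$ is $O(\xi)$ if $m=1$ and $O(1/n)$ if $m\ge2$.
\end{theorem}

\citet[Section~4.3]{hss} remark that their fast rate yields the usual additive rate in low dimensions. Theorem~\ref{thm:fixed} shows that this conclusion needs an assumption on the design, even for $p=2$.

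\section{Conclusion}\label{sec:conc}

In the ranges stated above, we have found the worst-case risk of GSAM and how much of it is due to tying the parameters. When covariates may be strongly dependent, the results support tuning both parameters, or moving them in opposite directions.

Our lower bounds concern penalized estimators with Gaussian noise and in-sample loss. They are not bounds for all estimators. The designs behind Theorems~\ref{thm:tied}--\ref{thm:link} have discrete covariates. We have not shown that the logarithmic term in Theorem~\ref{thm:free} is necessary.

\appendix

\section{Proof of Proposition~\ref{prop:up}}\label{app:upper}

Throughout the appendices, $\pen$ is the whole penalty including its tuning parameters, $\Delta=\wh f-f^0$, and $\Delta_j=\wh f_j-f_j^0$. By convexity, every additive $f$ satisfies
\begin{equation}\label{eq:kkt}
\langle\e-\Delta,f-\wh f\rangle_n\le\pen(f)-\pen(\wh f).
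\end{equation}
Taking $f=0$, and taking $f=\wh f+h$ when $\pen$ is a semi-norm, gives
\begin{equation}\label{eq:kkt2}
\pen(\wh f)\le\langle\e-\Delta,\wh f\rangle_n,\qquad\langle\e-\Delta,h\rangle_n\le\pen(h).
\end{equation}

\begin{lemma}\label{lem:dist}
Let $\cK_1,\dots,\cK_p\subset\mathbb R^n$ be closed, convex and symmetric, with $\mathbb P(\e\in\cK_j)\ge e^{-a}$. Let $W$ be a subspace. The expected squared Euclidean distance from $\e$ to $W^\perp\cap\bigcap_j\cK_j$ is at most $\dim W+2pa$.
\end{lemma}

\begin{proof}
By (F1), $\e$ lies in $\bigcap_j\cK_j$ with probability at least $e^{-pa}$. By (F2), so does its projection on $W^\perp$. Apply (F3) in $W^\perp$, and add $\dim W$ for the projection on $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Let $\eta=\eta(\lambda,\mu)$ be the $\|\cdot\|_n$-distance from $\e$ to the set of vectors $u$ that are orthogonal to constants and satisfy
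\begin{equation}\label{eq:dual}
|\langle u,h_j\rangle_n|\le\tfrac\lambda2\|h_j\|_n+\mu P(h_j)\qquad\text{for all $j$ and all }h_j\in\mathcal F.
\end{equation}
Inequality \eqref{eq:kkt} with $f=f^0$ gives
\begin{equation}\label{eq:basic}
\|\Delta\|_n^2\le\eta\|\Delta\|_n+2\mu\sum_jP(f_j^0)+\lambda T,\qquad
T=\sum_j\big(\tfrac12\|\Delta_j\|_n+\|f_j^0\|_n-\|\wh f_j\|_n\big).
\end{equation}
By the triangle inequality, $T\le3s/2$ and $T\le\frac32\sum_{j\in S}\|\Delta_j\|_n-\frac12\sum_{j\notin S}\|\Delta_j\|_n$. If $T>0$, the second bound and \eqref{eq:compat} give $T\le\frac32\sqrt{\kappa s}\|\Delta\|_n$. Hence
\[
\|\Delta\|_n^2\precsim\eta^2+s\mu+s\min(\kappa\lambda^2,\lambda).
\]
It remains to bound $\E\eta^2$.

\textbf{Case 1: any $\lambda\ge0$.} We may assume $d\le n$, since $\eta\le\|\e\|_n$. For each $j$, sort the observations by $x_{ij}$. Cut the list into at most $4d$ runs, each with at most $2n/d$ observations and spanning an interval of length at most $1/d$.

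Let $\cK_j$ be the set of vectors whose partial sums within each run, taken from its right end, are at most $2\sqrt{n/d}$ in absolute value. Kolmogorov's inequality and independence across runs give $\mathbb P(\e\in\cK_j)\ge2^{-4d}$. Let $W$ be spanned, over all $j$, by the polynomials in $x_{ij}$ of degree less than $m$ restricted to a single run. It contains the constants, and $\dim W\le4mpd$.

Take $u\in W^\perp\cap\cK_j$ and $h\in\mathcal F$. On a run spanning $[a,b]$, subtract from $h$ its Taylor polynomial of degree $m-1$ at $a$. This does not change $\langle u,h\rangle_n$. The remainder vanishes at $a$ and has variation at most $d^{1-m}TV(h^{(m-1)};[a,b])$. Summing by parts within runs, and then over runs,
\[
|\langle u,h\rangle_n|\le n^{-1}\cdot2\sqrt{n/d}\cdot d^{1-m}P(h)\le\mu P(h)
\]
if $A\ge2$. Lemma~\ref{lem:dist} now gives $\E\eta^2\precsim pd/n$.

\textbf{Case 2: $\lambda\ge A\sqrt{d/n}$.} Let $Z_j(u)$ be the supremum of $\langle u,h_j\rangle_n$ over the class $\|h_j\|_n+d^{-m}P(h_j)\le1$. Each member is a Taylor polynomial with empirical norm at most $2d^m$, plus a remainder whose supremum norm and semi-norm are at most $d^m$. By (F4), the entropy of the class at radius $z\le1$ is at most
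\[
Cdz^{-1/m}+m\log(Cd^m/z)\precsim dz^{-1/m}.
\]
Dudley's bound gives $\E Z_j(\e)\precsim\sqrt{d/n}$. Put $\cK_j=\{Z_j\le(A/2)\sqrt{d/n}\}$. Since $Z_j$ is $n^{-1/2}$-Lipschitz, Gaussian concentration gives, for large $A$,
\[
\mathbb P(\e\in\cK_j)\ge1-e^{-2d}\ge\exp(-e^{-d}).
\]
Every $u\in\bigcap_j\cK_j$ satisfies \eqref{eq:dual}. Lemma~\ref{lem:dist}, with $W$ the constants, gives $\E\eta^2\le(1+2pe^{-d})/n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:low}}\label{app:lower}

Let $\mathcal G_k=\{(i-1/2)/k:1\le i\le k\}$. Using disjoint smooth bumps, every $g:\mathcal G_k\to[-a,a]$ extends to $[0,1]$ with
\begin{equation}\label{eq:extend}
P(g)\le C_0k^ma,\qquad C_0=C_0(m)\ge1 .
\end{equation}

Take integers $B\ge1$, $M\ge0$ and $k,\ell\ge2$ with $2B+M\le p$, and let $0<\delta\le1/2$. We define a law $Q$ on $[0,1]^p$. Draw a set $I\subset\{1,\dots,B\}$ with $\mathbb P(b\in I)=\delta$ and $|I|\le B\delta+1$. A uniform subset whose size is a random rounding of $B\delta$ has these properties. Given $I$, draw the following independently.
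\begin{itemize}
\item \emph{Pairs.} For $b\le B$, $x_{2b-1}$ is uniform on $\mathcal G_k$. If $b\notin I$ then $x_{2b}=x_{2b-1}$. Otherwise $x_{2b}$ is an independent copy.
\item \emph{Singles.} Each of the next $M$ covariates is uniform on $\mathcal G_\ell$.
\end{itemize}
The remaining covariates are zero.

Write $Qh$ and $\sigma(h)$ for the mean and standard deviation under $Q$. The marginals do not depend on $I$, so additive functions of different pairs or singles are uncorrelated. Within a pair, the covariance of two components is at most $(1-\delta)$ times the product of their standard deviations in absolute value. Thus, for additive $h$,
\begin{equation}\label{eq:Q}
\delta\sum_j\sigma^2(h_j)\le\sigma^2(h),\qquad
\sigma^2\{g(x_{2b-1})-g(x_{2b})\}=2\delta\sigma^2(g).
\end{equation}
The additive functions form a subspace of $L^2(Q)$ of dimension at most $D=2Bk+M\ell$.

\begin{lemma}\label{lem:design}
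There is an absolute constant $c_0>0$ such that, if $n\ge3$ and $(D+k/\delta)\log n\le c_0n$, some $n$ points in the support of $Q$ satisfy
\begin{equation}\label{eq:iso}
0.99\,Qh^2\le\|h\|_n^2\le1.01\,Qh^2\qquad\text{for all additive }h.
\end{equation}
The same inequalities hold between $\sigma^2(h)$ and the sample variance, and \eqref{eq:strong} holds with $\kappa=3/\delta$.
\end{lemma}

\begin{proof}
Let $h$ be an additive function of pair $b$, with mean zero and variance one. At a point with $x_{2b-1}=x_{2b}$ we have $h^2\le2k$, because that value of the pair has probability at least $1/(2k)$. At every point $h^2\le2k/\delta$, by \eqref{eq:Q}. For a single, the bound is $\ell$. Hence the sum of squares of an orthonormal basis of additive functions is at most
\[
1+2Bk+(B\delta+1)2k/\delta+M\ell\le3(D+k/\delta)
\]
on the support of $Q$. By (F5), independent draws from $Q$ satisfy \eqref{eq:iso} with positive probability. Minimizing over an added constant compares the variances. Then \eqref{eq:Q} gives \eqref{eq:strong}.
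\end{proof}

On such a design, $\Pi$ denotes the orthogonal projection on the additive functions. Note that $\E\|\Pi\e\|_n^2\le D/n$.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
The constants below do not depend on $H$, which is taken large.

\textbf{Step 1: the instance.} Set
\[
B=\max(1,\lfloor s/3\rfloor),\quad M=\lceil s\nu/3\rceil,\quad\ell=\lfloor d\rfloor,\quad\delta=3/\kappa,\quad a=\sqrt{r\kappa}\le H^{-1/2}.
\]
Then $2B\le s$, $B\asymp s$ and $M\ell\asymp srn$. Also $2B+M\le p$, because $p-2B\ge p/3$.

Let $k$ be the largest multiple of $m+1$ with $2^mC_0k^ma\le1$, so that $k^ma\asymp1$. Since $k\le(r\kappa)^{-1/(2m)}$, condition \eqref{eq:range} gives $k\le rn$ and $k\kappa\le1/r\le\xi^{-1}\log n$. Hence $D\precsim srn\le n/(H\log n)$, and Lemma~\ref{lem:design} applies.

On $\mathcal G_k$, let $g$ repeat the pattern $(-1)^i\binom mi$, $i=0,\dots,m$, rescaled so that $Qg^2=1$. Then $Qg=0$ and $|g|\le2^m$. Put
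\[
f^0(x)=a\sum_{b\le B}\{g(x_{2b-1})-g(x_{2b})\}.
\]
Center the components and move their means to the intercept. By \eqref{eq:extend}, this is an instance in $\mathcal I(\kappa)$. By \eqref{eq:Q}, $\|f^0\|_n^2\precsim sr$.

\textbf{Step 2: a realization of the noise.} For each single $j$ and each $u\in\mathcal G_\ell$, let $e_{ju}=n^{-1}\sum_{i:x_{ij}=u}(\e_i-\bar\e)$. Put $T=\sum_{j,u}|e_{ju}|$. By \eqref{eq:iso}, each level has between $0.99n/\ell$ and $1.01n/\ell$ observations. So $\operatorname{Var}(e_{ju})\asymp1/(n\ell)$ and $\E T\asymp M\sqrt{d/n}$.

Minkowski's inequality gives $\E T^2\le(\pi/2)(\E T)^2$. By the Paley--Zygmund inequality, $T\ge\E T/2$ with probability at least $1/(2\pi)>1/10$. Apply Markov's inequality at level $1/20$ to $\|\Pi\e\|_n^2$ and to the oracle loss. We obtain a realization of $\e$ and a pair $(\lambda,\mu)\in\cC$ with
\[
T\succsim M\sqrt{d/n},\qquad\|\Pi\e\|_n^2\precsim sr,\qquad\|\Delta\|_n^2\le20sr/H .
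\]

\textbf{Step 3: the noise condition.} For each single, let $h_j$ be the centered version of $u\mapsto\operatorname{sign}(e_{ju})$, extended by \eqref{eq:extend}. Let $h$ be their sum. Then $\langle\e,h\rangle_n=T$ and $\|h\|_n^2\le1.01M$. By \eqref{eq:kkt2} and $sr\le3Md/n$,
\[
M(\lambda+C_0\mu d^m)\ge T-\|\Delta\|_n\|h\|_n\succsim M\sqrt{d/n}.
\]
This proves \eqref{eq:noise}.

\textbf{Step 4: the bias condition.} For a univariate $h$, the mean $Q(hg)$ is a constant times $k^{-1}$ times a sum of $m$th differences of $h$, with step $1/k$, over disjoint intervals. Each difference is at most $k^{1-m}$ times the variation of $h^{(m-1)}$ on its interval. So $|Q(hg)|\precsim k^{-m}P(h)$. Also $|Q(hg)|\le\sigma(h)\precsim\|h\|_n$. Using \eqref{eq:Q},
\[
\pen(\wh f)\succsim(\lambda+\mu k^m)\sum_{j\le2B}|Q(\wh f_jg)|
\ge(\lambda+\mu k^m)\big\{2Ba-\sqrt{2B/\delta}\,\sigma(\Delta)\big\}
\ge(\lambda+\mu k^m)Ba .
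\]
On the other hand, \eqref{eq:kkt2} gives
\[
\pen(\wh f)\le(\|\Pi\e\|_n+\|\Delta\|_n)(\|f^0\|_n+\|\Delta\|_n)\precsim sr .
\]
Hence $\lambda\precsim r/a=\sqrt{r/\kappa}$ and $\mu\precsim r/(ak^m)\precsim r$. This proves \eqref{eq:bias}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tied}, \ref{thm:free} and \ref{thm:link}}

We choose $\kappa_0$ large in terms of $H$, and then $n_0$ large. If $r=t\xi\nu^\theta$ and $d=rn/\nu$, direct calculation gives
\begin{equation}\label{eq:id}
d=t(n/\nu^2)^{1/(2m+1)},\qquad d^{1/2-m}/\sqrt n=r\,t^{-m-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tied}]
\textbf{Upper bound.} The choice $d=n^{1/(2m+1)}$, $\lambda=A\xi^{1/2}$ in the second part of Proposition~\ref{prop:up} gives the first two terms of $\Psi$.

The third term improves on the first only if $N<\kappa<\infty$. In that case take $d=(n\kappa^2/N^2)^{1/(2m+1)}$. The fourth improves on the second only if $N<\xi^{-1/2}$. In that case take $d=(n^3/N^4)^{1/(2m+3)}$. Both values are at least one. The first part of Proposition~\ref{prop:up}, with $\lambda^2=\mu=Ad^{1/2-m}/\sqrt n$, gives the respective term.

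\textbf{Lower bound.} The function $\psi(x)=\xi x^{1-\theta}\min(x,N)^\theta$ is increasing. The equation $x\psi(x)=1$ has the solution
\[
\kappa_*=\max\{\xi^{-1/2},(N^\theta\xi)^{-(2m+1)/(2m+3)}\}.
\]
With $\bar\kappa=\min(\kappa,\kappa_*)\ge\kappa_0$, we have $\Psi=\psi(\bar\kappa)\le1/\bar\kappa$.

Apply Proposition~\ref{prop:low} at $\bar\kappa$, with $\nu=\min\{N,\bar\kappa/(2H^2)\}$ and $t=H^{-2}\bar\kappa^{1-\theta}$ in \eqref{eq:id}. Then $r\asymp\Psi$, $\xi\le r\le H^{-2}\Psi$ and $d\ge H^{-2}n^{1/(2m+1)}$, so \eqref{eq:range} holds. Condition \eqref{eq:noise} implies $\lambda^2\ge2Hr/\bar\kappa$ or $\mu\ge H^{2m}r/\bar\kappa$. When $\mu=\lambda^2$, both contradict \eqref{eq:bias}. Hence $R_{\rm tied}(\kappa)\ge R_{\rm tied}(\bar\kappa)>sr/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\textbf{Upper bound.} Let $d_0=(n/K^2)^{1/(2m+1)}\ge1$ and $\mu=Ad_0^{1/2-m}/\sqrt n$. Then $\mu=AKd_0/n=A\xi K^\theta$. If $K=N$, use Proposition~\ref{prop:up} with $\lambda=0$ and $d=d_0$. Otherwise use its second part, with $d=d_0+\log(N/K)$ and $\lambda=A\sqrt{d/n}$. Then $pe^{-d}\le sK$, and $\min(\kappa\lambda^2,\lambda)\le A^2Kd/n$ because $K\in\{\kappa,\sqrt n\}$.

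\textbf{Lower bound.} Let $J=H^{4m+2}$, $\nu=\min(N,\kappa/J,\sqrt n/J)\asymp K$ and $\kappa'=J\nu\le\kappa$. Apply Proposition~\ref{prop:low} at $\kappa'$ with $t=H^{-2}$. Condition \eqref{eq:range} holds, since $d\ge H^2$, $r\ge H^{-2}\xi=J^{-1/(2m+1)}\xi$, and $H^2r\le\xi K^\theta\le n^{-1/2}\le1/\kappa'$. Condition \eqref{eq:noise} reads $\lambda^2\ge Jr/(H\kappa')$ or $\mu\ge H^{2m}r$. Both contradict \eqref{eq:bias}, so $R_{\rm free}(\kappa)>sr/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Write $R_0=R_{\cC}(\kappa_0)$ and $R_1=R_{\cC}(\kappa)$. Theorem~\ref{thm:free} gives $R_1\ge R_0\succsim s\xi$. Define $r_0$ and $\nu_0\ge1$ by
\[
r_0=H^{-2}\xi\nu_0^\theta=\max(\xi,HR_0/s).
\]
Then $R_0\asymp s\xi\nu_0^\theta$. If $\nu_0\ge\kappa$, inequality \eqref{eq:trade} follows. Suppose $\nu_0<\kappa$, and put
\[
d=\frac{r_0n}{\nu_0},\qquad\nu_1=\frac\kappa{2H^2},\qquad r_1=\frac{\nu_1d}n=\frac{\xi\kappa\nu_0^{\theta-1}}{2H^4}.
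\]
Both $r_0$ and $r_1$ lie in $[\xi,H^{-2}\kappa\xi]$. Also $\kappa\xi\le1/\kappa$ and $d\ge H^{-2}(n\xi)^{1/(2m+1)}\ge2$. So $(\kappa_0,\nu_0,r_0)$ and $(\kappa,\nu_1,r_1)$ both satisfy \eqref{eq:range}, with the same $d$.

The first triple yields $(\lambda_0,\mu_0)\in\cC$ with $\mu_0\le Hr_0<H^{2m}r_0=d^{1/2-m}/(H\sqrt n)$. By \eqref{eq:noise}, $\lambda_0^2\ge d/(Hn)$.

If $R_1\le sr_1/H$, the second triple yields $(\lambda_1,\mu_1)\in\cC$ with $\lambda_1^2\le Hr_1/\kappa=d/(2Hn)$. By \eqref{eq:noise}, $\mu_1\ge d^{1/2-m}/(H\sqrt n)$. Then $\lambda_1<\lambda_0$ and $\mu_1>\mu_0$, which is impossible in an increasing set. Hence $R_1\succsim s\xi\kappa\nu_0^{\theta-1}$, and \eqref{eq:trade} follows.

For the link $\mu=T\lambda^2$, use Proposition~\ref{prop:up} with $d=(n/T^2)^{1/(2m+1)}$ and $\lambda=A\sqrt{d/n}$. It gives $R_0\precsim s\xi T^\theta$ and $R_1\precsim s\xi\kappa T^{\theta-1}$, which imply the reverse inequality.
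\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}

We choose a signal that looks like magnified noise. A convex penalty that is strong enough to suppress the noise is then too strong for the signal. Let $J$ be a large constant, fixed at the end. Until then, implied constants do not depend on $J$, while $\kappa_0$ and $n_0$ may.

\textbf{Step 1: the design.} Set
\[
\nu=\min(N,\kappa/J,\sqrt n/J^2),\qquad q=\max(1,\lfloor s/4\rfloor),\qquad B=\max(2q,\lfloor s\nu/2\rfloor),
\]
and let $M=0$, $\delta=3/(J\nu)$ and $L=\sqrt J\nu$. Then $2q\le s$, $2B\le p$ and $B\asymp q\nu\asymp s\nu$.

Let $k$ be the largest integer with $60C_0Lk^{m+1/2}\le\sqrt n$. It is large when $J$ is large. Put $d=k-1$ and
\[
\rho^2=Bk/n\asymp J^{-1/(2m+1)}s\xi\nu^\theta .
\]
We have $D=2n\rho^2$ and $k/\delta\le\sqrt{Jn}$. So Lemma~\ref{lem:design} supplies a design, and it satisfies \eqref{eq:strong} because $3/\delta\le\kappa$.

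\textbf{Step 2: ranking the pairs.} Fix a linear bijection $v\mapsto g_v$ from $\mathbb R^d$ to the mean-zero functions on $\mathcal G_k$, with $\sigma(g_v)=\|v\|_2/\sqrt n$. If $G\sim N(0,I_d)$, each value of $g_G$ is $N(0,d/n)$.

Let $\omega_b(v)$ be the infimum of $\Omega_{2b-1}(h)$ over centered $h$ such that $h-g_v$ is constant on $\mathcal G_k$. This function is convex and vanishes at zero, so $\omega_b(Lv)\ge L\omega_b(v)$. Define
\[
\widetilde\omega_b(v)=\inf\{\omega_b(v'):\|v'-v\|_2<\sqrt d/5\},
\]
and let $w_b\in[0,\infty]$ be a median of $\widetilde\omega_b(G)$. Relabel the pairs so that $w_1\ge\dots\ge w_B$, and put $w=w_q$.

\textbf{Step 3: the signal.} Clip the values of $g_G$ at $\pm30\sqrt{d/n}$, subtract their mean, and call the result $g_{G^*}$. The Gaussian fourth moment gives $\E\|G-G^*\|_2^2\le d/300$. Hence $\|G-G^*\|_2\le\sqrt d/10$ with probability at least $2/3$.

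For $b\le q$, we also have $\widetilde\omega_b(G)\ge w$ with probability at least $1/2$. Choose a realization with both properties and put $v_b^0=G^*$. Then $|g_{v_b^0}|\le60\sqrt{d/n}$ and
\begin{equation}\label{eq:heavy}
\omega_b(v)\ge w\qquad\text{whenever }\|v-v_b^0\|_2<\sqrt d/10 .
\end{equation}
Let $f^0(x)=L\sum_{b\le q}\{g_{v_b^0}(x_{2b-1})-g_{v_b^0}(x_{2b})\}$. By \eqref{eq:extend} and the choice of $k$, this gives an instance in $\mathcal I(\kappa)$ after centering. By \eqref{eq:Q} and $\delta L^2=3\nu$, we have $\|f^0\|_n\precsim\rho$.

\textbf{Step 4: the noise event.} Let $B'=B-q\ge B/2$. For $v=(v_b)_{b>q}$, let $Uv\in\mathbb R^n$ be the centered version of $\sum_{b>q}g_{v_b}(x_{2b-1})$. By Lemma~\ref{lem:design}, the eigenvalues of $\Gamma=U^\top U$ lie in $[0.99,1.01]$. The vector $z=(z_b)_{b>q}=\Gamma^{-1/2}U^\top\e$ is standard normal.

Call $b>q$ \emph{light} if $\widetilde\omega_b(z_b)\le w$ and $\|z_b\|_2^2\ge d/2$. For large $d$, each $b>q$ is light with probability at least $2/5$. By Markov's inequality applied to the other pairs, at least $B'/5$ pairs are light with probability at least $1/4$. Hence, with probability at least $1/20$, this holds together with
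\[
\|z\|_2^2\le10B'd,\qquad\|\Pi\e\|_n^2\le20\rho^2 .
\]
We work on this event. Suppose that $\|\Delta\|_n\le\gamma\rho$ for some $t>0$, where $\gamma=\gamma(m)$ is small. We derive a contradiction.

\textbf{Step 5: an upper bound on $tw$.} Define $\wh v_b$ by requiring that $\wh f_{2b-1}-g_{\wh v_b}$ be constant on $\mathcal G_k$. By \eqref{eq:Q},
\[
\sum_{b\le q}\|\wh v_b/L-v_b^0\|_2^2\le\frac{n\,\sigma^2(\Delta)}{\delta L^2}\precsim\gamma^2qd .
\]
For small $\gamma$, \eqref{eq:heavy} therefore applies to $\wh v_b/L$ for at least half of the $b\le q$. For these, $\Omega_{2b-1}(\wh f_{2b-1})\ge Lw$. By \eqref{eq:kkt2},
\begin{equation}\label{eq:twup}
twLq/2\le\pen(\wh f)\le(\|\Pi\e\|_n+\|\Delta\|_n)(\|f^0\|_n+\|\Delta\|_n)\precsim\rho^2 .
\end{equation}
In particular $w<\infty$.

\textbf{Step 6: a lower bound on $tw$.} Fix $w'>w$. For light $b$, choose $v_b$ with $\|v_b-z_b\|_2<\sqrt d/5$ and $\omega_b(v_b)<w'$. Put $v_b=0$ for the other $b>q$. Let $Z^2$ be the sum of $\|z_b\|_2^2$ over light $b$. Then $Z^2\ge B'd/10$, $\|z\|_2\le10Z$, $z^\top v\ge0.7Z^2$ and $\|v\|_2\le1.3Z$. Hence $\|Uv\|_n\precsim\rho$ and
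\[
\langle\e,Uv\rangle_n=\frac{z^\top\Gamma^{1/2}v}n\ge\frac{z^\top v-0.01\|z\|_2\|v\|_2}n\ge\frac{Z^2}{2n}\succsim\rho^2 .
\]
Let $F$ be the sum of the fitted components in the pairs $b>q$. These pairs carry no signal and are uncorrelated with the others, so $\|F\|_n\precsim\sigma(\Delta)\precsim\gamma\rho$.

Apply \eqref{eq:kkt} to the following function $f$. Outside the pairs $b>q$ it agrees with $\wh f$. In each light pair, its first component represents $v_b$ and has $\Omega_{2b-1}<w'$. Its other components in the pairs $b>q$ are zero. This gives
\[
tBw'\ge\langle\e-\Delta,Uv-F\rangle_n\ge(c-C\gamma)\rho^2 .
\]
Take $\gamma$ small and let $w'\downarrow w$. We get $twB\succsim\rho^2$.

\textbf{Step 7: conclusion.} Together with \eqref{eq:twup}, Step~6 gives $Lq\precsim B$, that is, $\sqrt J\precsim1$. This is false for a large enough $J=J(m)$. So $\inf_t\|\Delta\|_n\ge\gamma\rho$ with probability at least $1/20$. With $J$ now fixed, $\rho^2\asymp s\xi K^\theta$.\qed

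\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\tau=n^{-2m/(2m+3)}$, so that $\tau^2(n\tau)^m=\sqrt\tau$. Given the design, we have an instance in $\mathcal I(\infty)$ with $p=s=2$. Proposition~\ref{prop:up} with $d=n\tau$ and $\lambda^2=\mu=A\tau^2$ gives the tied upper bound. With $\lambda=0$, $d=n\xi$ and $\mu=A\xi$, it gives risk $O(\xi)$. If $m\ge2$, then $P(f_j^0)=0$. So \eqref{eq:basic} and Case~1 of Appendix~\ref{app:upper}, with $\lambda=0$, $d=1$ and $\mu=A/\sqrt n$, give risk $O(1/n)$.

For the lower bound, let $b=\lceil\log_2(1/\tau)\rceil\asymp\log n$, $a=a_{2b-1}$ and $a'=a_{2b}$. Then $a-a'\asymp b^{-2}$. Choose a smooth $w$ with $w(a)=1$ and $w(a')=-1$, vanishing on the rest of the support of $X_1$, such that $P(w)\precsim b^{2m}$. Put $v(x)=w(x_1)-w(x_2)$.

Split $[1/2,1]$ into $\ell=\lfloor n\tau/b\rfloor$ equal intervals. Let $\chi_1,\dots,\chi_\ell$ be rescaled copies of one smooth bump, with values in $[0,1]$, supported on these intervals and equal to one on their middle thirds. We regard them as functions of $x_1$.

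By binomial tail bounds, the design has the following properties with probability tending to one.
\begin{itemize}
\item Each middle third contains at least $cn/\ell$ observations.
\item Each point of $\{a,a'\}^2$ has frequency within a factor two of its probability. So each has frequency at least $c\tau b^{-2}$, and $\|v\|_n\precsim\sqrt\tau/b$.
\item For each covariate, the frequencies of $a$ and $a'$ have order $b^{-2}$ and differ by at most $n^{-1/3}$.
\item The sample variance of $f^0$ is at least $c$.
\end{itemize}
Given such a design, the following all hold with probability at least $1/2$:
\begin{gather*}
\sum_i|\langle\e,\chi_i\rangle_n|\succsim\sqrt{\ell/n},\qquad\eta(0,\tau^2)\precsim\sqrt\tau,\qquad\|\e\|_n\le2,\\
|\langle\e,f^0\rangle_n|\precsim n^{-1/2},\qquad|\langle\e,v\rangle_n|\precsim n^{-1/2}\|v\|_n .
\end{gather*}
The first holds because the $\langle\e,\chi_i\rangle_n$ are independent normals with variance at least $c/(n\ell)$. The second follows from Markov's inequality and Case~1 of Appendix~\ref{app:upper} with $d\asymp n\tau$.

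On this event, suppose that some tied fit has $\|\Delta\|_n\le\gamma\sqrt\tau\,b^{-3}$, where $\gamma=\gamma(m)$ is small.

\textbf{Step 1: $\lambda>\tau$.} Use \eqref{eq:kkt2} with $h=\sum_i\operatorname{sign}(\langle\e,\chi_i\rangle_n)\chi_i$. Here $\|h\|_n\le1$ and $P(h)\precsim\ell^m$. If $\lambda\le\tau$, then
\[
\sqrt{\tau/b}\precsim\|\Delta\|_n+\lambda+\lambda^2\ell^m\precsim\sqrt\tau\,b^{-3}+\tau+\sqrt\tau\,b^{-m},
\]
which is false for large $n$.

\textbf{Step 2: $\lambda\precsim\sqrt\tau$ and $\|\wh f_j\|_n\precsim1$.} The sample variance of $\wh f$ is bounded below, so $\|\wh f_1\|_n+\|\wh f_2\|_n\succsim1$. By \eqref{eq:kkt2},
\[
\lambda\precsim\pen(\wh f)\le\langle\e-\Delta,f^0+\Delta\rangle_n\precsim\sqrt\tau .
\]
Next, \eqref{eq:kkt} with $f=f^0$, together with $\lambda^2\ge\tau^2$, gives
\[
\lambda\sum_j\|\wh f_j\|_n\le\eta(0,\tau^2)\|\Delta\|_n+\lambda\sum_j\|f_j^0\|_n+2\lambda^2\sum_jP(f_j^0)\precsim\lambda .
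\]
In particular $|\wh f_j(a)|+|\wh f_j(a')|\precsim b$.

\textbf{Step 3: a direction of descent.} On $\{a,a'\}^2$ we have $|\Delta|\precsim\gamma b^{-2}$, so $|\Delta|\le(a-a')/4$ for small $\gamma$. Therefore $\wh f_1(a)-\wh f_1(a')$ and $\wh f_2(a')-\wh f_2(a)$ are both at least $(a-a')/2$. The frequencies of $a$ and $a'$ differ by at most $n^{-1/3}$, so
\[
\langle\wh f_1,w(x_1)\rangle_n\succsim b^{-4},\qquad-\langle\wh f_2,w(x_2)\rangle_n\succsim b^{-4}.
\]
Apply \eqref{eq:kkt} to the components $\wh f_1-\zeta w$ and $\wh f_2+\zeta w$. Centering them can only lower the penalty. Divide by $\zeta$, let $\zeta\downarrow0$, and use $\|\wh f_j\|_n\precsim1$. This gives
\[
c\lambda b^{-4}\le\langle\e-\Delta,v\rangle_n+2\lambda^2P(w)\le\{C\gamma+o(1)\}\tau b^{-4}+o(\lambda b^{-4}).
\]
For small $\gamma$ and large $n$, this contradicts $\lambda>\tau$. So with probability at least $1/3$, every tied fit has loss at least $\gamma^2\tau b^{-6}$.\qed

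\section{Some Results from the Literature}\label{app:tools}

Besides textbook inequalities, we use the following results.
\begin{itemize}
\item[(F1)] \citep{royen} For a centered Gaussian vector $X$ and closed symmetric convex sets $\cK,\cK'$, we have $\mathbb P(X\in\cK\cap\cK')\ge\mathbb P(X\in\cK)\mathbb P(X\in\cK')$.
\item[(F2)] \citep{anderson} For independent centered Gaussian vectors $X,Y$ and a closed symmetric convex set $\cK$, we have $\mathbb P(X+Y\in\cK)\le\mathbb P(X\in\cK)$.
\item[(F3)] \citep{talagrand} For a standard Gaussian vector $X$ and a closed set $\cK$, we have $\E\operatorname{dist}^2(X,\cK)\le-2\log\mathbb P(X\in\cK)$. This is the transportation inequality applied to the law of $X$ conditioned on $\cK$.
\item[(F4)] (\citealp{bs,mammen}; for $m=1$, \citealp[Theorem~2.7.5]{vw}) For every probability measure on $[0,1]$, the class $\{h:\|h\|_\infty\le1,\ TV(h^{(m-1)})\le1\}$ has $L^2$ entropy at most $Cz^{-1/m}$ at radius $z\le1$.
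\item[(F5)] \citep[Theorem~1.1]{tropp} Take $n$ independent copies of a random vector in $\mathbb R^D$ with identity second moment matrix and squared length at most $L$. With probability at least $1-2De^{-cn/L}$, all eigenvalues of the sample second moment matrix lie in $[0.99,1.01]$.
\end{itemize}

\end{document}
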